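# Hidden Symmetry in Markov Decision Processes: Given a Simulator and a Free Group Action, an Unknown Subgroup Is Nearly as Useful as a Known One

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry of a Markov decision process (MDP) saves training examples when the learner is told what it is. We show that nearly all of the saving survives when it is not. The learner has a simulator and knows a finite group $G$ acting freely on the states. The MDP is exactly invariant under an unknown subgroup of index $m$, whose quotient has $K$ state-action pairs. Given only $m$, the learner can find an $\varepsilon$-optimal policy and an $\varepsilon$-accurate $Q$ function from $K/((1-\gamma)^3\varepsilon^2)$ samples, up to polylogarithmic factors that include a power of $\log|G|$. This holds for every finite group. Up to those factors, it matches the lower bound for a learner who knows the subgroup. A second algorithm runs in time polynomial in $K$ when the action is explicitly given, and replaces $K$ by $K+m^2\log|G|$ in the sample bound. The result fails without freeness, without the simulator, and for equivalence symmetries.

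## 1. Introduction and Background

This paper asks how many training examples are lost by not knowing the symmetry of an MDP. We prove that, for a hidden subgroup of a known free group action and a learner with a simulator, the loss is only polylogarithmic.

Zinkevich and Balch (2001) distinguished symmetry under an equivalence relation from invariance under a group. They showed that either kind lets a learner keep one table entry per class. They also showed that identical agents in distinct states can share an optimal policy. They set aside the problem of recognizing the symmetry. Much later work also takes the symmetry as given (Ravindran & Barto, 2001; van der Pol et al., 2020), including recent sample complexity bounds (Mazouz et al., 2026).

When the whole model is available, its coarsest equivalence can be found by partition refinement (Givan, Dean, & Greig, 2003), and finding its symmetry group is equivalent to graph isomorphism (Narayanamurthy & Ravindran, 2008). Reading the whole model, however, is the expense that symmetry was meant to avoid. Mahajan and Tulabandhula (2017) and Liu et al. (2026) discover symmetries from data. Tran et al. (2024) show that in linear bandits a hidden permutation group cannot be exploited in general, and they recover a gain by restricting the candidates.

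The closest general tool is the tournament of Xie and Jiang (2021), which compares two candidates on the common refinement of their partitions. For two subgroups of index $m$, this refinement can have $m$ times as many cells as the quotient, and the tournament enumerates all candidates. We know of no earlier method that attains the rate of the quotient for an arbitrary hidden subgroup.

Our learner starts by assuming too much symmetry and shrinks its group when the data object. Deciding exactly which symmetries to keep can cost more than solving the MDP. We show that this happens only when the group is nearly nilpotent, and that giving up a bounded part of the symmetry then removes the difficulty. This step uses the structure theorem of Breuillard, Green, and Tao (2012). Other borrowed ideas are credited where they are used.

## 2. Markov Decision Processes and Simulators

**Definition 1** *An **MDP** has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a discount $\gamma\in[0,1)$. Each **pair** $z\in\mathcal S\times\mathcal A$ has a reward $R(z)\in[0,1]$ and a distribution $T(z,\cdot)$ over next states.*

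We write $\tau=1/(1-\gamma)$. A policy is a map $\sigma:\mathcal S\to\mathcal A$, and $V_\sigma$ is its expected discounted reward. The optimal value function is $V^*$, and $Q^*(z)=R(z)+\gamma\sum_{s'}T(z,s')V^*(s')$. All norms are maximum norms.

**Definition 2** *A **simulator** takes any pair $z$ and returns $R(z)$ and an independent draw from $T(z,\cdot)$. Each call is one **sample**. A learner **$(\varepsilon,\delta)$-solves** the MDP if, with probability at least $1-\delta$, it returns $Q$ and $\sigma$ with $\|Q-Q^*\|\le\varepsilon$ and $\|V_\sigma-V^*\|\le\varepsilon$.*

The guarantee covers every state, including the states that are never sampled.

**Theorem 1** *(Azar, Munos, & Kappen, 2013) For $\varepsilon$, $\delta$ and $1-\gamma$ below absolute constants, $(\varepsilon,\delta)$-solving MDPs with $K$ pairs takes $\Omega(K\tau^3/\varepsilon^2)$ samples in the worst case.*

## 3. Hidden Symmetry in MDPs

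Consider a machine with $d$ switches, whose behavior is governed by $k$ unknown parities of their positions. Flipping a set of switches that preserves these parities leaves the rewards alone and commutes with the dynamics. A learner who knew the parities would have $2^k$ states to study instead of $2^d$. A learner who does not know them faces about $2^{k(d-k)}$ candidate symmetries.

**Definition 3** *A finite group $G$ **acts** on an MDP if it acts on the states and on the pairs so that the state of $g(s,a)$ is $gs$. The action is **free** if only the identity fixes any state. The MDP is **invariant** under a subgroup $H$ if $R(hz)=R(z)$ and $T(hz,hs')=T(z,s')$ for all $h\in H$, $z$ and $s'$.*

The MDP need not be invariant under $G$ itself. Let $K_0$ be the number of $G$-orbits of pairs. A subgroup of index $m$ has at most $mK_0$ orbits of pairs, and exactly that many when the action is free.

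**Definition 4** *The action is **explicit** if $G$ is a permutation group given by generators, representatives $z_1,\dots,z_{K_0}$ of its orbits are listed, and two operations have unit cost: computing $gz$, and writing a given pair in the form $gz_j$.*

Put $\lambda=2+\lceil\log_2|G|\rceil$. The notation $\tilde O$ hides a fixed power of $\log(K\lambda\tau^2/(\varepsilon\delta))$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let a known finite group $G$ act on an MDP that is invariant under some unknown subgroup of index at most $m$. Let $K=mK_0$, $0<\varepsilon\le\tau$ and $0<\delta<1$. Given $m$ and a simulator,*

a. *one learner $(\varepsilon,\delta)$-solves the MDP with $\tilde O\big((K+m\lambda^C)\,\tau^3/\varepsilon^2\big)$ samples;*

b. *another does so with $\tilde O\big((K+m^2\lambda)\,\tau^3/\varepsilon^2\big)$ samples. If the action is free and explicit, its number of arithmetic operations is polynomial in $K$, $\tau$, $1/\varepsilon$, $\log(1/\delta)$ and the description length of $G$.*

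The Appendix contains the proof. Part a makes no claim about running time, and we have no numerical value for $C$. In part b the output is a table with a polynomial-time lookup rule.

Since $m\le K$, part a is within polylogarithmic factors of $K\tau^3/\varepsilon^2$. For free actions this rate is the best possible in the worst case, even if $H$ is known. To see this, place an arbitrary MDP on one representative of each $H$-orbit of states, and copy it by $H$. The result is invariant, and it is no easier to solve than the original, so Theorem 1 applies.

A learner with a fixed budget does not even need $m$.

**Corollary 1** *Given the action of $G$, a simulator and a budget of $n$ samples, a learner can return $Q$ such that, with probability $1-\delta$,*
$$\|Q-Q^*\|\le \sqrt{[G:H]K_0\tau^3/n}\;\cdot\mathrm{polylog}(|G|K_0n\tau/\delta),$$
*where $H$ is the largest subgroup under which the MDP is invariant.*

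Proof: For $j=0,\dots,\lambda$, obtain $Q_j$ from Theorem 2.a with $m=2^j$, failure probability $\delta/(\lambda+1)$ and accuracy $\varepsilon_j=P\sqrt{2^jK_0\tau^3/n}$. Choose the polylogarithm $P$ so that each sample bound is at most $n/(\lambda+1)$, and stop each run at that bound. Put $Q_j=0$ if the run gives no answer or $\varepsilon_j>\tau$. Return $Q_j$ for the least $j$ with $\|Q_j-Q_i\|\le2\varepsilon_i$ for all $i>j$.

Let $j^*$ be least with $2^{j^*}\ge[G:H]$. With probability $1-\delta$, every run from $j^*$ onward is accurate. Then $j^*$ qualifies, so the output is within $3\varepsilon_{j^*}$ of $Q^*$. ∎

## 4. Accelerating Learning without Knowing the Symmetry

Both learners keep a working group $\Gamma$ and a number $M$ satisfying
$$[\Gamma:H\cap\Gamma]\le M,\tag{1}$$
where $H$ is the hidden subgroup. They begin with $\Gamma=G$ and $M=m$. For large absolute constants $c_1,c_2$, put
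$$\ell=c_1\ln\frac{K\lambda\tau^2}{\varepsilon\delta},\qquad N=\Big\lceil \frac{c_2\ell\tau^3}{\varepsilon^2}\Big\rceil,\qquad \alpha=\sqrt{\ell/N}.$$
Each round has three steps, and every step uses fresh samples.

**Fit.** Choose a representative $z_c$ of each $\Gamma$-orbit $c$ of pairs, and draw $N$ next states $s'_{c,i}$ from it. Let $Q$ be the $\Gamma$-invariant function satisfying
$$Q(z_c)=R(z_c)+\frac\gamma N\sum_{i=1}^N V(s'_{c,i}),\qquad V(s)=\max_aQ(s,a).\tag{2}$$
These are the Bellman equations of an MDP on the orbits. The solution is unique and takes values in $[0,\tau]$, and $V$ is $\Gamma$-invariant.

**Check.** The *residual* at $z$ is $\xi=R(z)+\gamma V(s')-Q(z)$, where $s'\sim T(z,\cdot)$. A *test* of $z$ draws $N$ residuals, with mean $\hat\mu$ and mean square $\hat v$. It fails if
$$|\hat\mu|>105\,(\alpha\sqrt{\hat v}+\tau\alpha^2).$$
Let $\varphi_c(g)$ be the probability that a test of $gz_c$ fails. For each $c$, draw $\lceil M\ell\rceil$ uniform elements $g\in\Gamma$, and estimate each $\varphi_c(g)$ to within $0.1$ using $O(\ell)$ tests. If no estimate exceeds $0.8$, return $Q$ and a greedy policy.

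**Refine.** Otherwise, use an offending $\varphi_c$ to pass to a smaller group, and begin a new round.

The function $Q$ is exactly invariant under $\Gamma$, however noisy it is. Hence the law of the residual is exactly invariant under $H\cap\Gamma$. This is why a few random checks certify every pair. It also reduces the third step to a question about groups alone.

**Definition 5** *A **witness** on $\Gamma$ is a function $\varphi:\Gamma\to[0,1]$, together with known elements $x_0,x_1$ such that $\varphi(x_0)\le0.1$ and $\varphi(x_1)\ge0.7$. It must satisfy $\varphi(hx)=\varphi(x)$ for all $x$ and all $h$ in an unknown subgroup $H_0$ of index at most $M$. A **flip** at $x$ returns an independent bit with mean $\varphi(x)$.*

One flip is one test. For part b, we find a proper subgroup containing $H_0$ with about $M^2\lambda$ flips.

The square cannot be avoided in that task. Let $\Gamma$ be the group of maps $y\mapsto\pm y+c$ modulo a large prime $p$, and let
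$$\varphi^{(c)}(x)=\tfrac12+0.45\cos\big(2\pi(x(0)-c)/p\big).$$
This witness is invariant under the reflection about $c$, which generates a maximal subgroup of index $p$. Finding that subgroup requires telling $c$ from $c+1$. Each flip has relative entropy $O(1/p^2)$ between these cases, so $\Omega(p^2)$ flips are needed.

Yet abandoning the reflection would merely double the table. Part a rests on showing that every group behaves this way. Either the subgroup can be narrowed down cheaply, or a bounded sacrifice of symmetry makes $\Gamma$ much smaller.

## 5. Implications for Multiagent Learning

### 5.1 Teams with Hidden Types

Take $n$ agents whose joint states form a permutation-closed set $\mathcal S\subseteq(\mathcal S_{agent})^n$, with $\mathcal A=(\mathcal A_{agent})^n$. Let $G$ permute the agents. The action is free exactly when no two agents ever share a state. This is the *distinct states* condition of Zinkevich and Balch (2001).

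**Corollary 2** *Suppose agents in distinct states fall into $t$ types of known sizes $n_1,\dots,n_t$, and the MDP is invariant under permutations within types. Let $K=|\mathcal S||\mathcal A|/\prod_i n_i!$. A learner with a simulator, not told any agent's type, can $(\varepsilon,\delta)$-solve the MDP with $\tilde O(n^{O(1)}K\tau^3/\varepsilon^2)$ samples. If $t\le|\mathcal A_{agent}|$, the learner of Theorem 2.b attains this bound.*

Proof: Apply Theorem 2 with $m=n!/\prod_i n_i!$ and $\lambda=O(n\log n)$. If $t\le|\mathcal A_{agent}|$, then $m\le t^n\le|\mathcal A|\le K_0$, so $m^2\le K$. ∎

Theorem 2 applies equally to hidden symmetries that are not described by types, such as exchanging whole squads.

### 5.2 Counterexamples

For a known symmetry, the saving in samples needs neither distinct states nor a group. For a hidden symmetry these hypotheses cannot be dropped. In the following theorem we take $\varepsilon=1/4$ and $\delta=1/3$.

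**Theorem 3**

a. *Without distinct states, a team of $n$ agents of two hidden types can have a quotient with $O(n^2)$ pairs and require $\Omega(2^n/\sqrt n)$ samples.*

b. *An MDP with a hidden equivalence symmetry can require $\Omega(|\mathcal S|)$ samples. This holds even if the symmetry has four classes of pairs, of equal size, and belongs to a known list of at most $|\mathcal S|$ candidates.*

c. *If the simulator is replaced by episodes from a fixed start state, a free action of $\mathbb Z_2^d$ with $K=O(d^2\log d)$ and $\tau=O(\log d)$ can require $d^{\Omega(\log d)}$ episodes.*

d. *With a simulator, a free action and $K=2$, $\Omega(\log|G|)$ samples can be required.*

Proof: In the first three constructions, each experiment tests at most one of $L$ equally likely possibilities, and a correct policy identifies the true one. So $q$ experiments succeed with probability at most $(q+1)/L$.

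a. Use one state, two actions per agent, and $n/2$ agents of each type. Pay 1 when every agent's action equals its type, and 0 otherwise. The quotient has $(n/2+1)^2$ pairs, and $L=\binom n{n/2}$.

b. Use $L$ ordinary states and $L-2$ extra states, all absorbing. One action always pays $1/2$. The other pays 1 at the extra states and at one unknown ordinary state, and 0 elsewhere. There are two classes of $L-1$ states.

c. Let $d=2^k$ and $\tau=2k$. The states are $(x,t)$ with $x\in\mathbb Z_2^d$ and $0\le t\le k+1$, and $G$ translates $x$. Action $i$ flips coordinate $i$ and increases $t$, except that the last layer is absorbing. Pay 1 exactly when $t=k$ and $x$ equals 1 throughout an unknown set of $k$ coordinates. The translations vanishing on that set are symmetries, so $m=2^k$ and $K=d^2(k+2)$. From $(0,0)$, the reward is collected only by flipping exactly that set, and it is worth $\gamma^k\ge1/2$. Thus $L=\binom dk$.

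d. Let $\mathbb Z_2^d$ act on itself, with one action, absorbing states, and an unknown nonzero parity as the reward. A correct $Q$ determines the parity, and each sample reveals one bit. ∎

## 6. Conclusions and Future Work

With a simulator and a known free group action, an exact subgroup symmetry can be exploited at nearly full value without being identified. Distinct states, introduced to make homogeneous policies optimal, turn out also to make hidden homogeneity learnable. Equivalence symmetries and group symmetries save the same number of samples when they are known, but they separate sharply when they are hidden.

We do not know whether the bound of Theorem 2.a can be attained in polynomial time for all groups, or what the right power of $\log|G|$ is. Our proofs use exact invariance throughout, and approximate symmetry remains open.

## Appendix

We first prove two facts about finite groups, then build the two refinement procedures, and finally analyze the Fit and Check steps.

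Throughout, $\Gamma$ is a subgroup of $G$, so $|\Gamma|\le2^\lambda$. We write $B^r$ for the set of products of $r$ elements of $B$. *With high probability* means with failure probability at most $e^{-\ell}$ times a fixed polynomial in $K$, $\lambda$ and $N$. The parameters $M$ and $\rho$ below are assumed to be bounded by such a polynomial, which we verify in the final proof. Any procedure that exceeds its stated budget is stopped.

**Theorem 4** *(Breuillard, Green, & Tao, 2012, Theorem 1.6) For every $\kappa$ there is an integer $C_1$ with the following property. Let $A$ be a finite subset of a group that contains the identity and is closed under inverses. Suppose $A^2$ is covered by $\kappa$ left translates of $A$. Then there are subgroups $\Gamma_0\trianglelefteq\Gamma_1$ such that $\Gamma_0\subseteq A^4$, the quotient $\Gamma_1/\Gamma_0$ is nilpotent of step at most $C_1$, and $A$ is covered by $C_1$ left cosets of $\Gamma_1$.*

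In the next lemma, the passage from large diameter to nilpotence follows Breuillard and Tointon (2016). We then use the fact that the generating set is a union of subgroups.

**Lemma 1** *There is an absolute constant $C_0\ge2$ with the following property. Let $\mathcal P$ be a family of subgroups whose union $B$ generates $\Gamma$, and let $D$ be least with $B^D=\Gamma$. If $D\ge\lambda^{C_0}$ and $|B^{11\lambda}|D^2\ge|\Gamma|$, then some subgroup $J$ satisfies*
$$[\Gamma:J]\ge D/2,\qquad [H':H'\cap J]\le C_0\quad\text{for all }H'\in\mathcal P.$$

Proof: Take $C_1$ from Theorem 4 with $\kappa=5^8$. Since $\lambda\ge2$, we can choose $C_0\ge\max(C_1,2)$ so that $D\ge\lambda^{C_0}$ implies
$$D^{1/4}\ge\max(11\lambda,C_1),\qquad C_1(4\lambda)^{C_1}+16\sqrt D\le D/2.$$

Let $r_0=\lceil D^{1/4}\rceil$ and $k=\lceil\frac14\log_5D\rceil$. The $k$ ratios $|B^{5^{i+1}r_0}|/|B^{5^ir_0}|$, for $0\le i<k$, have product at most $D^2\le5^{8k}$. Hence some $r$ between $r_0$ and $2\sqrt D$ has $|B^{5r}|\le5^8|B^r|$.

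Take a maximal set $X\subseteq B^{4r}$ for which the translates $xB^r$ are disjoint. Then $|X|\le5^8$ and $B^{4r}\subseteq XB^{2r}$. So Theorem 4 applies to $A=B^{2r}$ and gives $\Gamma_0\trianglelefteq\Gamma_1$ with $\Gamma_0\subseteq B^{8r}$.

Because $B$ generates $\Gamma$, the number of left cosets of any subgroup met by $B^j$ increases strictly with $j$ until all are met. Since $2r\ge C_1$, it follows that $[\Gamma:\Gamma_1]\le C_1$. Let $J$ be generated by $\Gamma_0$ and all the groups $H'\cap\Gamma_1$. Then $[H':H'\cap J]\le C_1$.

It remains to show that $J$ has large index. The nilpotent group $J/\Gamma_0$ is generated by the images of at most $\lambda$ elements $x_i$, each from some $H'\cap\Gamma_1$. Every power of $x_i$ lies in $B$.

The $j$th quotient of the lower central series is abelian, and is generated by at most $\lambda^j$ commutators $[x_{i_1},\dots,x_{i_j}]$. In that quotient, the $e$th power of such a commutator equals $[x_{i_1}^e,x_{i_2},\dots,x_{i_j}]$, which lies in $B^{4^j}$. Descending the series, every element of $J$ is a product of at most
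$$\sum_{j=1}^{C_1}(4\lambda)^j+8r\le D/2$$
elements of $B$. Every left coset of $J$ meets $B^{[\Gamma:J]}$, so $D\le[\Gamma:J]+D/2$. ∎

**Definition 6** *The **coset graph** of two subgroups $H_0,H'$ has the right cosets of $H_0$ on one side and those of $H'$ on the other. Each $y\in\Gamma$ is an edge joining $H_0y$ to $H'y$.*

The next lemma converts agreement on most of each coset into agreement everywhere. It uses the entropy method for random walks, as in Benjamini et al. (2015).

**Lemma 2** *Suppose that at every vertex of a coset graph, less than a $1/(16\lambda)$ fraction of the edges are marked. Then the ends of every edge are joined by a path of fewer than $8\lambda$ unmarked edges.*

Proof: Right multiplication acts on the graph, preserves the sides, and is transitive on edges. Let $a_s$ and $a'_s$ be the entropies of the position of a simple random walk after $s$ steps, started on the $H_0$ side and the $H'$ side respectively.

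The law after $s$ steps from $H_0y$ is the average, over $z\in H_0y$, of the laws after $s-1$ steps from $H'z$. Thus $a_s-a'_{s-1}$ is the average relative entropy of these laws with respect to their mixture. By edge transitivity, all terms in this average are equal. The same holds with the sides exchanged, so
$$0=a'_0\le a_1\le a'_2\le a_3\le\cdots\le\ln|\Gamma|\le\lambda.$$
Therefore some odd $s<4\lambda$ has $a_s-a'_{s-1}\le1/2$.

By Pinsker's inequality, an $s$-step walk from $H_0y$ and an $(s-1)$-step walk from $H'y$ can be coupled to end together with probability at least $1/2$. The probability that either uses a marked edge is less than $8\lambda/(16\lambda)=1/2$. Some outcome therefore gives the required path. ∎

**Lemma 3** *Given a witness on $\Gamma$ and a number $\rho\ge\lambda^{2C_0}$, a procedure using $\rho M(\lambda\ell)^{O(1)}$ flips returns, with high probability, a proper subgroup $\Gamma'$ and a correct report of one of two outcomes:*

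1. *(exact) $H_0\subseteq\Gamma'$;*
2. *(lossy) $[H_0:H_0\cap\Gamma']\le C_0$ and $[\Gamma:\Gamma']\ge\sqrt\rho/2$.*

Proof: Keep a family $\mathcal P$ of candidates, initially all subgroups of index at most $M$. There are at most $2^{\lambda^2}$, since each has at most $\lambda$ generators. Let $B=\bigcup\mathcal P$, and repeat the following stage.

(i) If $B$ generates a proper subgroup, return it as exact. Otherwise let $D$ be least with $B^D=\Gamma$, and put $W=B^{11\lambda}$.

(ii) If $|W|D^2>\rho|\Gamma|$, then $D>\sqrt\rho$ and Lemma 1 applies. Search for a subgroup $J$ as in that lemma and return it as lossy.

(iii) Otherwise put $\eta=1/(2000\lambda^2D)$. All estimates of $\varphi$ in this stage are made to within $\eta$, at $O(\ell/\eta^2)$ flips each. Join $x_0$ to $x_1$ by $D$ left multiplications by elements of $B$. Bisect this path repeatedly, keeping the part with the greater estimated average increment. The estimated total increase is at least $1/2$, so at most $\lambda+2$ estimates yield $x\in\Gamma$ and $b\in B$ with
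$$\varphi(bx)-\varphi(x)\ge\frac1{2D}-2\eta\ge\frac1{4D}.\tag{3}$$

(iv) Estimate $\varphi$ at $u$ independent uniform points of $Wx$, where
$$u=\big\lceil16\lambda(2\lambda^2+\ell)\,M|W|/|\Gamma|\big\rceil.$$
Delete each candidate $H'$ that has a right coset containing two sampled points whose estimates differ by more than $2\eta$.

With high probability all estimates are accurate. Then $H_0$ is never deleted, so any answer returned is correct. Since $M|W|\ge|\Gamma|$ and $|W|D^2\le\rho|\Gamma|$, a full stage costs $\rho M(\lambda\ell)^{O(1)}$ flips. We must bound the number of stages.

*Survivors nearly preserve $\varphi$ around $x$.* Fix a candidate $H'$, and choose a median $\operatorname{med}(v)$ of $\varphi$ on each right coset $v$ of $H'$. Mark $y\in\Gamma$ if
$$H'y\subseteq Wx\quad\text{and}\quad|\varphi(y)-\operatorname{med}(H'y)|>4\eta.$$
Consider the following subsets of $Wx$:

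- for each coset $v\subseteq Wx$ of $H'$, the part where $\varphi\ge\operatorname{med}(v)$ and the part where $\varphi\le\operatorname{med}(v)$;
- for each coset of $H_0$ or $H'$, its marked part, if that is at least a $1/(16\lambda)$ fraction of it.

These sets are determined before step (iv), and each has at least $|\Gamma|/(16\lambda M)$ elements. Over all candidates there are at most $4\cdot2^{\lambda+\lambda^2}\le e^{2\lambda^2}$ of them. So the sample meets them all with probability at least $1-e^{-\ell}$.

Suppose it does, and that $H'$ survives. In each coset $v\subseteq Wx$ of $H'$, the true values at sampled points differ by at most $4\eta$. One of them is at least the median and one is at most the median. Hence no sampled point is marked, and so no set of the second kind exists. Lemma 2 therefore applies to the coset graph of $H_0$ and $H'$.

Give the vertex $H_0y$ the value $\varphi(y)$, and the vertex $H'y$ the value $\operatorname{med}(H'y)$. If $y\in B^{2\lambda+1}x$, every coset on the path from Lemma 2 lies in $B^{8\lambda}y\subseteq Wx$. Each edge of the path thus changes the value by at most $4\eta$, giving $|\varphi(y)-\operatorname{med}(H'y)|\le32\lambda\eta$. Writing $B'$ for the union of the survivors, we obtain
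$$|\varphi(gy)-\varphi(y)|\le64\lambda\eta\quad\text{whenever }g\in B'\text{ and }y,gy\in B^{2\lambda+1}x.\tag{4}$$

*Some ball shrinks.* Since $(3/2)^{2\lambda}>|\Gamma|$, some $t$ with $1\le t\le2\lambda$ has $|B^{t+1}|\le\frac32|B^t|$. By (4), $\varphi$ stays within $128\lambda^2\eta<1/(8D)$ of $\varphi(x)$ on $(B')^tx$. It stays equally close to $\varphi(bx)$ on $(B')^tbx$. By (3) these two sets are disjoint. Both lie in $B^{t+1}x$, so
$$|(B')^t|\le\tfrac34|B^t|.$$
As $B'\subseteq B$, each full stage multiplies $\prod_{t=1}^{2\lambda}|B^t|$ by at most $3/4$. This product lies between 1 and $2^{2\lambda^2}$, so there are at most $5\lambda^2$ full stages. ∎

The second procedure uses a random threshold, as in replicable estimation (Impagliazzo et al., 2022), and the halving argument for teaching sets (see Doliwa et al., 2014).

**Lemma 4** *Given a witness on $\Gamma$, a procedure using $M^2\lambda\ell^{O(1)}$ flips returns, with high probability, generators of a proper subgroup containing $H_0$. For a permutation group it runs in time polynomial in $M$, $\ell$ and the description length of $\Gamma$.*

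Proof: Draw $\theta$ uniformly from $[0.2,0.6]$. Let $F(x)=1$ if $\varphi(x)>\theta$, and $F(x)=0$ otherwise. The subgroup
$$\Gamma'=\{h: F(hx)=F(x)\text{ for all }x\}$$
contains $H_0$, and it is proper because $F(x_0)\ne F(x_1)$. We first find it assuming exact access to $F$.

The translates $F_g(x)=F(gx)$ correspond one to one with the cosets $\Gamma'g$. We claim that distinct translates differ on at least a $1/(2M)$ fraction of $\Gamma$. The function $F_g$ is left-invariant under $g^{-1}H_0g$. Hence $f=F_g-F_{g'}$ lies in a space of dimension at most $2M$ that is closed under right translation. Take an orthonormal basis $(e_i)$ of this space for the uniform distribution. The sum $\sum_ie_i(x)^2$ does not depend on the basis, so it is constant in $x$ and equals the dimension. By Cauchy–Schwarz, $1=\|f\|^2\le2M\,\mathbb Ef^2$, which proves the claim.

Keep a list of constraints $F(gy_i)=b_i$, initially empty. Let $U$ be the set of $g$ satisfying them. It will always be a nonempty union of right cosets of $\Gamma'$. Thus $\lceil M\ell\rceil$ uniform draws, each checked against every constraint, give a uniform element of $U$ with high probability.

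Draw $g,g'\in U$ and compare $F(gy)$ with $F(g'y)$ at $\lceil2M\rceil$ uniform points $y$. If $U$ contains two or more cosets, this finds a disagreement with probability at least $(1-1/e)/2$. Try $O(\ell)$ times.

On finding a disagreement at $y$, use $O(\ell)$ elements of $U$ to estimate which value of $F(gy)$ is rarer on $U$, and add that constraint. The new $U$ is nonempty, and with high probability it is at most $2/3$ as large. So there are $O(\log 2M)$ constraints.

When no disagreement is found, $U$ is with high probability a single coset $\Gamma'g_0$. Then $O(\lambda+\ell)$ elements $gg_0^{-1}$, with $g$ uniform in $U$, generate $\Gamma'$ with high probability. Indeed, each escapes any given proper subgroup with probability at least $1/2$, and at most $\lambda$ escapes are needed.

This uses at most $E=M\lambda\ell^{O(1)}$ evaluations of $F$. Each is at a fresh uniform element multiplied by an element fixed beforehand, and so is uniformly distributed.

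To evaluate $F(x)$, flip at $x$ until, after $j$ flips, the interval of radius $\sqrt{\ell/j}$ about the observed mean excludes $\theta$. By Hoeffding's inequality, with high probability this is correct and takes $O(\ell/|\varphi(x)-\theta|^2)$ flips.

The function $\varphi$ takes at most $M$ values. So with probability at least $3/4$, $\theta$ is at distance at least $1/(20M)$ from all of them. Restricted to that event, the integral of $|\varphi(x)-\theta|^{-2}$ against the law of $\theta$ is at most $100M$ for each $x$. Hence, with probability at least $1/2$, the average of $|\varphi(x)-\theta|^{-2}$ over $x$ is at most $400M$.

By Markov's inequality, an attempt finishes within $O(\ell ME)$ flips with probability at least $1/3$. Stop each attempt at that bound, and make $O(\ell)$ attempts with fresh $\theta$. Uniform sampling in permutation groups takes polynomial time (Seress, 2003). ∎

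We now return to the MDP.

**Definition 7** *Let $\mu(z)$ and $v(z)$ be the mean and the mean square of the residual at $z$. The pair $z$ is **$k$-accurate** if $|\mu(z)|\le k\,(\alpha\sqrt{v(z)}+\tau\alpha^2)$.*

The next two lemmas adapt the leave-one-out argument of Agarwal, Kakade, and Yang (2020) and Li et al. (2020), and the total variance argument of Azar et al. (2013).

**Lemma 5**

a. *With high probability, every representative $z_c$ is $5$-accurate.*

b. *A test of a $5$-accurate pair fails with probability at most $0.1$.*

c. *A pair whose test fails with probability at most $0.9$ is $530$-accurate.*

Proof: a. Fix $c$. For $w\in[0,\tau]$, let $V_w$ be obtained from (2) by replacing the equation for $c$ with $Q(z_c)=w$. Then $V_w$ is independent of the samples at $z_c$. It equals $V$ when $w=Q(z_c)$, and by contraction $\|V_w-V_{w'}\|\le|w-w'|$.

Apply Bernstein's inequality for each $w\in\{0,\tau/N,\dots,\tau\}$. With high probability, the empirical and true means of each such $V_w$ under $T(z_c,\cdot)$ differ by at most $\sqrt2\,\alpha\,\mathrm{sd}(V_w)+\tau\alpha^2$. Pass to the grid point nearest $Q(z_c)$, using $1/N\le\alpha^2\le1$. The two means of $V$ then differ by at most $\sqrt2\,\alpha\,\mathrm{sd}(V)+5\tau\alpha^2$. Finally, $|\mu(z_c)|$ is $\gamma$ times this difference, and $\gamma\,\mathrm{sd}(V)\le\sqrt{v(z_c)}$.

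b, c. Each of the following holds with probability at least $0.96$:
$$|\hat\mu-\mu|\le5\alpha\sqrt v,\qquad \sqrt v\le\sqrt{2\hat v}+10\tau\alpha,\qquad \hat v\le25v.$$
The first is Chebyshev's inequality and the third is Markov's. The second is automatic if $v\le100\tau^2/N$. Otherwise it follows from Chebyshev's inequality, since $\mathrm{Var}(\xi^2)\le\tau^2v$.

At a $5$-accurate pair, the first two inequalities imply that the test passes. If a test passes with probability at least $0.1$, then some passing outcome satisfies the first and third. For that outcome,
$$|\mu|\le5\alpha\sqrt v+105(5\alpha\sqrt v+\tau\alpha^2).\qquad∎$$

**Lemma 6** *If every pair is $530$-accurate and $c_2$ is large enough, then $\|Q-Q^*\|\le\varepsilon$ and every policy greedy for $Q$ is $\varepsilon$-optimal.*

Proof: Fix a policy $\sigma$ and a start state $s_0$, and let $z_0,z_1,\dots$ be the pairs visited. Write $\langle f\rangle=\sum_t\gamma^t\,\mathbb Ef(z_t)$. Put $\Delta=\langle|\mu|\rangle$ and $\operatorname{gap}(s,a)=V(s)-Q(s,a)\ge0$. Telescoping gives
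$$V_\sigma(s_0)-V(s_0)=\langle\mu\rangle-\langle\operatorname{gap}\rangle,\tag{5}$$
so $\langle\operatorname{gap}\rangle\le\tau+\Delta$.

For $z=(s,a)$ and $Y=R(z)+\gamma V(s')$, we have $\xi^2=Y^2-Q(z)^2-2Q(z)\xi$. Also $Y^2\le3\tau+\gamma V(s')^2$ and $Q(z)^2\ge V(s)^2-2\tau\operatorname{gap}(z)$. Hence
$$v(z)\le\gamma\,\mathbb EV(s')^2-V(s)^2+3\tau+2\tau\operatorname{gap}(z)+2\tau|\mu(z)|.$$
The first two terms telescope to $-V(s_0)^2\le0$, so $\langle v\rangle\le5\tau^2+4\tau\Delta$. Accuracy and Cauchy–Schwarz now give
$$\Delta\le530\big(\alpha\sqrt{5\tau^3+4\tau^2\Delta}+\tau^2\alpha^2\big).$$
Thus $\Delta=O(\alpha\tau^{3/2}+\alpha^2\tau^2)$. Since $\alpha^2\le\varepsilon^2/(c_2\tau^3)$ and $\varepsilon\le\tau$, this is at most $\varepsilon/2$ for large $c_2$.

By (5), $V^*\le V+\varepsilon/2$, while a greedy policy has $V_\sigma\ge V-\varepsilon/2$. So greedy policies are $\varepsilon$-optimal and $\|V-V^*\|\le\varepsilon/2$. Every pair is the first pair of some policy and start state, so $\|\mu\|\le\varepsilon/2$. Therefore $\|Q-Q^*\|\le\|\mu\|+\gamma\|V-V^*\|\le\varepsilon$. ∎

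Proof of Theorem 2.a: Consider a round in which (1) holds, and put $H_0=H\cap\Gamma$ and $I=[G:\Gamma]$. The MDP, $Q$ and $V$ are all invariant under $H_0$. So $\varphi_c(hg)=\varphi_c(g)$ for $h\in H_0$. With high probability, the Check step samples every right coset of $H_0$ for every $c$, and all its estimates are accurate.

If no estimate exceeds $0.8$, then every pair fails its test with probability at most $0.9$. The output is then correct by Lemmas 5.c and 6. Otherwise some sampled $g$ has $\varphi_c(g)\ge0.7$, while $\varphi_c(1)\le0.1$ by Lemma 5.a and 5.b. So $\varphi_c$ is a witness.

Apply Lemma 3 with $\rho=\lambda^{2C_0}I$, and replace $\Gamma$ by $\Gamma'$. Divide $M$ by $[\Gamma:\Gamma']$, and also multiply it by $C_0$ if the outcome is lossy. This preserves (1). After $j$ lossy outcomes,
$$I\le IM=mC_0^{\,j}.$$

Each lossy outcome replaces $I$ by at least $I\sqrt\rho/2\ge2I^{3/2}$. For $j\ge1$ it follows that
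$$(3/2)^{j-1}\le\log_2I\le\log_2m+j\log_2C_0.$$
Hence $(3/2)^j=O(\log2m)$, and $IM=\tilde O(m)$ throughout. In particular, $M$ and $\rho$ are polynomially bounded. Each refinement at least doubles $I$, so there are $O(\log2m)$ rounds.

There are at most $K_0I$ orbits in a round, so Fit and Check use $O(K_0IM\ell^2N)=\tilde O(KN)$ samples. Refinement uses $\rho M(\lambda\ell)^{O(1)}=\tilde O(m\lambda^C)$ flips, of $N$ samples each. This is the stated bound. The total failure probability is $e^{-\ell}$ times a fixed polynomial in $K$, $\lambda$ and $N$, which is at most $\delta$ for large $c_1$. ∎

Proof of Theorem 2.b: Use Lemma 4 in place of Lemma 3. Every outcome is exact, so $IM=m$ and there are at most $1+\log_2m$ rounds. The same argument gives correctness and $\tilde O((K+m^2\lambda)N)$ samples.

Suppose the action is free and explicit. The $\Gamma$-orbit of $gz_j$ is then determined by $j$ and the coset $\Gamma g$. There are at most $m$ cosets, and they can be listed and recognized with polynomial-time membership tests (Seress, 2003). Freeness also gives $|\mathcal A|\le K_0$, so $V$ and the greedy policy can be evaluated in polynomial time. Finally, (2) describes an MDP with at most $K$ pairs, which policy iteration solves in a number of arithmetic operations polynomial in $K$ and $\tau$ (Ye, 2011). ∎
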